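\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bF}{\bar F}

\title{Two options at a time: optimal sequential allocation of finite sampling capacity in accumulator models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A person choosing among many options looks at them in turn, and what they see decides where they look next. We study how a fixed sampling time should be spent on many noisy accumulators when it can be redirected in this way. If each option is either good or poor, we solve the problem exactly for any number of options, any initial beliefs and any deadline. The optimal utility is given by an explicit formula, and policies approach it if and only if they confine attention, in the limit, to the two options that currently look best. At small capacity $C$ the same rule is asymptotically optimal for every prior with a finite eighth moment, and with $N$ options it gains $(1-1/N)\sqrt{2C/\pi}+O(C)$ prior standard deviations. With many options this is about one and a half times what any allocation made in advance can gain. We also prove a limit, valid for all priors of finite variance, on how fast exceptional options can be found. At large capacity, and for a broad class of unbounded priors, an agent that holds only two options in memory attains this limit. For a Gaussian prior it does as well as if it knew the exact values of $C\log C$ options, against $C/(e\log C)$ for the best allocation made in advance.

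\section{Introduction}

An agent with little time and many alternatives must trade the number of options it examines against the care with which it examines them. This is the breadth-depth dilemma \cite{bd}. Ram\'irez-Ruiz and Moreno-Bote \cite{source} posed it for drift-diffusion accumulators, with all sampling time assigned before any evidence is seen. Among even allocations, they found that five options are best at small capacity and that the best number grows sub-linearly at large capacity. Related problems of allocation in advance are treated in \cite{fp,pstw}. They left open the problem in which time can be reassigned as evidence arrives, and expected that the agent would still have to begin by fixing how many options to consider.

The sequential problem is a control problem with a hard deadline and a state that grows with the number of options. For two Gaussian options, optimal attention is well understood \cite{fpd,fss,lms}. For three, the numerically optimized policies of Callaway, Rangel and Griffiths favor the two most promising options \cite{crg}. Algorithms that alternate between a leader and a challenger have good asymptotic properties when the number of options is fixed \cite{russo}. With unlimited options, rates of convergence are known for bounded priors in discrete time \cite{cv}. Index theory \cite{whittle,karatzas} and the theory of quickest search \cite{lai,bk} give exact solutions, but for discounted reward or expected search time. The closest exact result under a deadline is a recent solution of the Brownian scanning problem, in which one of finitely many channels carries a drift and must be identified \cite{scan}.

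Here we treat the sequential version of the model of \cite{source}, keeping the deadline. We solve it exactly when drifts take two values, as a case of a theorem on arbitrary time-homogeneous diffusing beliefs. We then find the sharp asymptotics of the optimal utility at small and at large capacity for general classes of priors, and compare them with the best allocation made in advance, even or not. In both regimes the agent should leave the number of options open. What can be kept small is the number it holds at any one moment, and two are enough.

\section{Results}

\subsection*{Sequential multi-accumulator model}

There are $N$ options, $2\le N\le\infty$, with independent drifts $\mu_i$ drawn from a known prior $p$ of mean $\mu_0$ and variance $\sigma_0^2>0$. After being sampled for a time $t$, option $i$ has produced evidence $x_i(t)=\mu_it+\sigma W_i(t)$, where the $W_i$ are independent Brownian motions. The total time is $T$ and, as in \cite{source}, the capacity is $C=\sigma_0^2T/\sigma^2$. We always choose units with $\sigma=1$. Unless stated otherwise we also take $\mu_0=0$ and $\sigma_0=1$, so that $T=C$ and utility is the gain over a blind choice, in prior standard deviations.

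At each time $s$ the agent attends to one option $I_s$. A \emph{policy} is a right-continuous process $I$, adapted to the evidence seen so far, with finitely many switches in any bounded interval. Let $m_i(s)$ be the posterior mean of $\mu_i$, and let $m_{(1)}\ge m_{(2)}\ge\cdots$ be these means in decreasing order. At the deadline the agent picks an option, sampled or not, and its utility is the expected drift of that option. The optimal utility is
\begin{equation}
U_N(T)=\sup_{I}\E\,m_{(1)}(T).
\end{equation}
The supremum may require ever faster switching, so we describe optimality through sequences of policies. An allocation made in advance is a policy with deterministic $I$. We write $U^{\rm adv}(T)$ for the supremum over those, with unlimited options.

We measure how far a policy strays from the two best options by its \emph{lag},
\begin{equation}\label{eq:lag}
G=\E\int_0^T\big(m_{(2)}(s)-m_{I_s}(s)\big)_+\,ds .
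\end{equation}

\subsection*{Attending to the two best options is optimal}

Suppose first that each drift is either poor or good, $\mu_i\in\{l,r\}$ with $l<r$. The probability of being good may differ between options, so the initial means $\mathbf m=(m_1,\dots,m_N)$ are arbitrary in $(l,r)^N$. For a level $y\in(l,r)$, let $n(y)$ be the number of options with $m_j>y$. Let $H(y)\in[0,\infty]$ be the total time it would take to sample each of these until its posterior mean falls to $y$. Define
\begin{equation}\label{eq:V}
V(\mathbf m,T)=m_{(1)}+\int_l^{m_{(1)}}\big(n(y)-1\big)\,\Prob\big(H(y)\le T\big)\,dy .
\end{equation}

\begin{theorem}\label{thm:exact}
Let the drifts take two values, and let $T>0$.
\begin{enumerate}
\item[(a)] For finite $N$ and any initial beliefs, $U_N(T)=V(\mathbf m,T)$. The utilities of a sequence of policies tend to $U_N(T)$ if and only if their lags tend to zero.
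\item[(b)] For $N=\infty$ and a common prior, consider the policy that samples an option until its posterior mean is $\eta$ below the prior mean, drops it for good, and opens a new one. Choosing the option in hand at the deadline gives a utility that tends to $U_\infty(T)$ as $\eta\to0$.
\end{enumerate}
\end{theorem}

Part (a) makes no distinction between the leader and the runner-up. Any rule that selects one of the two every $\delta$ time units becomes optimal as $\delta\to0$, and it need not know the deadline. The proof (Sec.~\ref{sec:exact}) gives an exact expression for the loss of an arbitrary policy, Eq.~\eqref{eq:loss}. It uses only that the beliefs are martingales whose volatility is a common function of their current value.

\subsection*{Small capacity: every shortlist has a cost}

For a general prior the volatility of a belief also depends on how long the option has been sampled. At small capacity no policy can exploit this dependence, and the rule above becomes universal.

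\begin{theorem}\label{thm:small}
Suppose that $\E\mu^8<\infty$. As $C\to0$, uniformly in $2\le N\le\infty$,
\begin{equation}\label{eq:small}
U_N(C)=\Big(1-\frac1N\Big)\sqrt{\frac{2C}{\pi}}+O(C).
\end{equation}
For fixed finite $N$, a family of policies has utility $U_N(C)-o(\sqrt C)$ if and only if its lag is $o(C^{3/2})$. For $N=\infty$, dropping each option when its evidence reaches $-\eta$ and choosing the option in hand gives utility at least $\sqrt{2C/\pi}-\eta-O(C)$. In comparison, for all small $C$,
\begin{equation}\label{eq:advsmall}
0.520\sqrt C\le U^{\rm adv}(C)\le0.534\sqrt C .
\end{equation}
\end{theorem}

Since $\sqrt{2/\pi}\approx0.798$, feedback multiplies the gain by a factor between $1.49$ and $1.54$. By Eq.~\eqref{eq:small}, an agent that commits to a shortlist of $N$ options gives up a fraction $1/N$ of the attainable gain, even if it samples them optimally afterwards. A shortlist of five costs one fifth.

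Few switches are needed to benefit from feedback. With $\eta=\sqrt C/4$ and $C$ small, the dropping rule opens fewer than $4.2$ options on average and already beats every allocation made in advance (Sec.~\ref{sec:small}).

\subsection*{A speed limit on finding exceptional options}

At large capacity the agent is looking for rare options with very high drift. Looks can be arbitrarily brief, so the deadline does not bound the number of options examined. It does bound the rate of discovery. Write $\bF(y)=\Prob(\mu\ge y)$.

\begin{theorem}\label{thm:speed}
For any prior of mean $0$ and variance $1$, let $y\ge1$ and $q=\bF(y)>0$. For every $N$, every capacity and every policy, the chosen option $J$ satisfies
\begin{equation}\label{eq:speed}
\Prob(\mu_J\ge y)\le1-\exp\Big(-\frac{C}{2(1-q)}\,\E\big[(\mu+1)^2;\,\mu\ge y\big]\Big)+q+2q\log\frac1q .
\end{equation}
\end{theorem}

Thus options of large drift $\mu$ cannot be found faster than the points of a Poisson process with rate close to $\frac12\mu^2p(d\mu)$. The factor $\mu^2/2$ is the Kullback--Leibler divergence per unit time between an average option and one of drift $\mu$. The same divergence governs the expected duration of a search for one rare type among two \cite{mtn}. Eq.~\eqref{eq:speed} bounds the probability of success by a deadline, for an arbitrary prior.

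\subsection*{Large capacity: breadth grows faster than capacity}

Call the prior \emph{regular} if it has a positive differentiable density for all large $y$ and the scale $a(y)=\bF(y)/p(y)$ satisfies
\begin{equation}\label{eq:regular}
a'(y)\to0\quad\text{and}\quad a(y)\ge y^{-k}\qquad(y\to\infty)
\end{equation}
for some $k>0$. This covers the Gaussian and bimodal Gaussian priors of \cite{source}, as well as exponential, gamma, logistic and lognormal ones. Let $e_M$ be the expected maximum of $\lfloor M\rfloor$ independent drifts, that is, the utility of an agent who is told their exact values. For a regular prior, $e_M=b+(\gamma+o(1))a(b)$ whenever $M\to\infty$ and $M\bF(b)\to1$, where $\gamma$ is Euler's constant \cite[Secs.~1.1 and 2.1]{resnick}. A utility known to within $o(a(b))$ therefore determines $M$ to within a factor $1+o(1)$.

\begin{theorem}\label{thm:large}
Let the prior be regular, and let $b$ be the largest solution of $\frac12Cb^2\bF(b)=1$. As $C\to\infty$,
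\begin{equation}\label{eq:large}
U_\infty(C)=b+\big(\gamma+o(1)\big)a(b)=e_{Cb^2/2}+o\big(a(b)\big).
\end{equation}
This is attained by a policy that holds only two options and never resumes sampling an option it has left. For the Gaussian prior,
\begin{equation}\label{eq:gauss}
U_\infty(C)=e_{C\log C}+o\big((\log C)^{-1/2}\big),\qquad
U^{\rm adv}(C)=e_{C/(e\log C)}+o\big((\log C)^{-1/2}\big).
\end{equation}
\end{theorem}

The policy drops an option as soon as its evidence falls slightly below the line $bt/2$, as in the cumulative sum test \cite{page,lai}. The few options that stay above the line are measured accurately, and the best so far is kept.

By Eq.~\eqref{eq:gauss}, a Gaussian agent without feedback needs $(e+o(1))(\log C)^2$ times as much capacity to match a sequential one. The sub-linear growth of breadth is also reversed. Since $U_N\le e_N$, reaching Eq.~\eqref{eq:large} requires at least $(1-o(1))Cb^2/2$ options, which is super-linear in $C$.

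The remaining prior studied in \cite{source} is the uniform one, for which we determine the order of the shortfall.

\begin{proposition}\label{prop:uniform}
For drifts uniform on $[0,1]$ there is a constant $K$ such that, for all $T>0$,
\[
(3T+12)^{-1/2}\le1-U_\infty(T)\le KT^{-1/2}.
\]
The upper bound is achieved while holding one option at a time.
\end{proposition}

The exponent is the one found in discrete time by Carpentier and Valko \cite{cv}, so arbitrarily brief looks do not improve it. The best even allocations found numerically in \cite{source} use $M$ options with $M$ roughly proportional to $T^{1/3}$, and leave a shortfall of at least $1/(M+1)$.

\section{Discussion}

We have determined the optimal sequential use of a fixed sampling time, exactly for two-valued drifts and asymptotically in both capacity regimes for general classes of priors. Feedback separates two quantities that coincide when time is assigned in advance: the number of options ever examined, and the number under consideration at a given moment. With unlimited options the first should be left unbounded, while in every case solved here the second need not exceed two.

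This bears on the proposal that the brain evaluates one option at a time against a trace of earlier ones \cite{hayden}. The policies in Theorems~\ref{thm:exact}(b), \ref{thm:small} and \ref{thm:large} have this form, and our upper bounds show that unlimited memory would not improve on them in the corresponding limits. Theorems~\ref{thm:exact} and \ref{thm:small} also give a reason for the preference for the two best options seen numerically in \cite{crg}. They add a caution for experiments. In these settings optimality does not determine how attention is split between leader and runner-up, so agents with very different fixation patterns can perform equally well.

Some questions remain open. We have not found the exact optimum at intermediate capacity for priors with more than two values, nor the constant in Proposition~\ref{prop:uniform}. We have also assumed that switching is free. If each switch takes time, our upper bounds on utility still hold, but the policies that attain them must be modified.

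\section{Methods}

Throughout, $K$ denotes a constant that may change from line to line and never depends on the policy.

\subsection{Dynamics of the beliefs}

Let $t_i$ be the time given to option $i$ so far, let $x_i$ be its evidence, and put $S=\sum_ix_i$. Under any policy the drifts are conditionally independent, with posteriors proportional to $e^{\mu x_i-\mu^2t_i/2}p(d\mu)$. We write $\langle\cdot\rangle_i$ for posterior averages and $v_i$ for the posterior variance. By the filtering equations \cite[Chs.~7 and 8]{ls}, $B(s)=S(s)-\int_0^sm_{I_u}(u)\,du$ is a Brownian motion in the filtration of the observations, and
\begin{equation}\label{eq:filter}
dm_i=\ind_{\{I_s=i\}}\,v_i\,dB,\qquad
d\langle\mu^2\rangle_i=\ind_{\{I_s=i\}}\,{\rm Cov}_i(\mu^2,\mu)\,dB .
\end{equation}
We use the second equation only when $\E\mu^8<\infty$.

With unlimited options, label them in the order in which they are opened. A policy modified so that it never opens option $N$ agrees with the original on $[0,T]$ with probability tending to one as $N\to\infty$. An unopened option keeps $m_{(1)}\ge\mu_0$, so Fatou's lemma gives $U_\infty=\lim_NU_N$. Upper bounds on utility, and Theorem~\ref{thm:speed}, therefore need only be proved for finite $N$.

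\subsection{Exact value and loss for diffusing beliefs}\label{sec:exact}

Let $-\infty\le l<r\le\infty$. Let $v$ be positive and Lipschitz on $(l,r)$, and suppose that it tends to zero at any finite endpoint. For finite $N$ consider
\begin{equation}\label{eq:X}
dX_i=\ind_{\{I_s=i\}}\,v(X_i)\,dB,\qquad \mathbf X(0)=\mathbf m\in(l,r)^N,
\end{equation}
where $B$ is a Brownian motion in some filtration and $I$ is a policy adapted to that filtration. The endpoints are never reached. Define $n$, $H$ and $V$ as in Eq.~\eqref{eq:V}, using independent copies of the diffusion $dX=v(X)dB$, and define $G$ as in Eq.~\eqref{eq:lag} with $\mathbf X$ in place of the posterior means. Put $u(t)=\E X_{(1)}(t)$.

\begin{proposition}\label{prop:general}
For every policy and every $T>0$, $u(T)\le V(\mathbf m,T)$. There are sequences of policies with $G\to0$, and along any such sequence $u(T)\to V(\mathbf m,T)$. If $v\equiv1$ or $v(x)=(x-l)(r-x)$, then conversely $u(T)\to V(\mathbf m,T)$ implies $G\to0$.
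\end{proposition}

After a change of measure, the case $v(x)=x$ is the scanning problem of \cite{scan}. The transform $\hat V$ below is the value of a discounted bandit, as given by Whittle and Karatzas \cite{whittle,karatzas}. Laplace transforms were used for another allocation problem with diffusions in \cite{jww}. The point here is that the remainder in Eq.~\eqref{eq:bellman} vanishes for the two best options and is the transform of a positive measure for all others.

\begin{proof}
\emph{Step 1: the transform of $V$.} Fix $\lambda>0$. The passage time from $x$ down to $y$ has no atoms in $(0,\infty)$, and its Laplace transform is $\phi(x)/\phi(y)$, where $\phi$ is a positive decreasing solution of $\frac12v^2\phi''=\lambda\phi$ \cite[Ch.~4]{im}. Hence
\[
\Psi(y):=\E e^{-\lambda H(y)}=\prod_j\frac{\phi(m_j\vee y)}{\phi(y)},\qquad
\hat V(\mathbf m):=\lambda\int_0^\infty e^{-\lambda t}V(\mathbf m,t)\,dt=m_{(1)}+\int_l^{m_{(1)}}(n-1)\Psi\,dy .
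\]
Put $\rho=-\phi/\phi'>0$ and $w=1+\rho'=2\lambda\rho^2/v^2>0$. Away from the points $m_j$ we have $\Psi'=n\Psi/\rho$, and so $(\rho\Psi)'=(w+n-1)\Psi$.

As $y\downarrow l$ we have $|\phi'(y)|\to\infty$. For finite $l$, this holds because $\phi$ is convex and $\phi(y)\to\infty$, the endpoint being inaccessible. For $l=-\infty$, convexity gives $\phi(y)\ge c|y|$ for some $c>0$ and all very negative $y$. Since $v(y)\le K|y|$ there, $\phi''$ is not integrable at $-\infty$. In both cases $\rho(y)\Psi(y)\le\phi(m_{(1)})/|\phi'(y)|\to0$. Integrating from $l$, for every $z\in(l,r)$,
\begin{equation}\label{eq:parts}
\int_l^z(n-1)\Psi\,dy+\int_l^zw\Psi\,dy=\rho(z)\Psi(z).
\end{equation}
Both integrands are nonnegative below $m_{(1)}$. In particular,
\begin{equation}\label{eq:rhobound}
\hat V(\mathbf m)\le m_{(1)}+\rho(m_{(1)}).
\end{equation}

\emph{Step 2: derivatives.} Above $m_{(1)}$ we have $n=0$ and $\Psi=1$. For any fixed $z>m_{(1)}$, Eq.~\eqref{eq:parts} therefore gives $\hat V=z+\rho(z)-\int_l^zw\Psi\,dy$. Let $\Psi_{-i}$ be the product defining $\Psi$ without its $i$th factor. Then
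\[
\partial_i\hat V=-\phi'(m_i)\int_l^{m_i}\frac{w\Psi_{-i}}{\phi}\,dy=\frac1{\rho(m_i)}\int_l^{m_i}w\Psi\,dy ,
\]
which lies in $[0,1]$ by Eq.~\eqref{eq:parts}. The middle expression is continuously differentiable in $m_i$, including at ties. Differentiating it and using Eq.~\eqref{eq:parts},
\[
\tfrac12v(m_i)^2\,\partial_i^2\hat V=\lambda\Big(\rho(m_i)\Psi(m_i)-\int_l^{m_i}w\Psi\,dy\Big)=\lambda\int_l^{m_i}(n-1)\Psi\,dy .
\]
Equivalently,
\begin{equation}\label{eq:bellman}
\tfrac12v(m_i)^2\,\partial_i^2\hat V-\lambda\hat V=-\lambda m_{(1)}-\lambda\int_{m_i}^{m_{(1)}}(n-1)\Psi\,dy .
\end{equation}

\emph{Step 3: the loss of a policy.} Fix a policy, continued after $T$ without further switches. Gronwall's lemma gives $\E\|\mathbf X(s)\|^2\le Ke^{Ks}$, and $\hat V$ is Lipschitz. Only one coordinate moves between switches, so the one-dimensional It\^o formula applies to $e^{-\lambda s}\hat V(\mathbf X(s))$. For all large $\lambda$, Eq.~\eqref{eq:bellman} yields
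\[
\int_0^\infty e^{-\lambda t}\big(V(\mathbf m,t)-u(t)\big)\,dt
=\E\int_0^\infty ds\int_{X_{I_s}(s)}^{X_{(1)}(s)}\big(n_s(y)-1\big)\,e^{-\lambda s}\Psi_s(y)\,dy ,
\]
where the subscript $s$ refers to the configuration $\mathbf X(s)$. The policy does not depend on $\lambda$, and $e^{-\lambda s}\Psi_s(y)$ is the Laplace transform of $s+H(y)$ started from $\mathbf X(s)$. Uniqueness of Laplace transforms gives the identity of measures
\begin{equation}\label{eq:loss}
\big(V(\mathbf m,t)-u(t)\big)\,dt
=\E\int_0^\infty ds\int_{X_{I_s}(s)}^{X_{(1)}(s)}dy\;\big(n_s(y)-1\big)\,\Prob_{\mathbf X(s)}\big(s+H(y)\in dt\big).
\end{equation}
The right side is nonnegative, and $V$ and $u$ are continuous in $t$. Hence $u(T)\le V(\mathbf m,T)$.

\emph{Step 4: a vanishing lag is sufficient.} The factor $n_s(y)-1$ is zero between $X_{(2)}(s)$ and $X_{(1)}(s)$. So Eq.~\eqref{eq:loss} gives $\int_0^T(V-u)\,dt\le NG$. As $X_{(1)}$ is a submartingale, $u$ is nondecreasing, and for $0<\epsilon<T$,
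\begin{equation}\label{eq:mono}
u(T)\ge\frac1\epsilon\int_{T-\epsilon}^Tu\,dt\ge V(\mathbf m,T-\epsilon)-\frac{NG}{\epsilon}.
\end{equation}
Thus $G\to0$ implies $u(T)\to V(\mathbf m,T)$. If one of the two best options is selected at each multiple of $\delta$, the integrand of $G$ is at most the displacement of that option since it was selected. Such policies have $G=O(\sqrt\delta)$.

\emph{Step 5: a vanishing lag is necessary.} In the two stated cases the law of $H(y)$ dominates a measure $g(y,\mathbf m,t)\,dt$, with $g$ continuous and positive for $y<m_{(1)}$ and $t>0$. For $v\equiv1$, $H(y)$ is the passage time of one Brownian motion across the distance $\sum_j(m_j-y)_+$. For $v(x)=(x-l)(r-x)$, the diffusion is the posterior mean of a drift in $\{l,r\}$. With probability $\prod_j(r-m_j)/(r-l)$ all drifts equal $l$. Given this event the log-odds are Brownian motions with a common drift, and $H(y)$ is the passage time of one such motion across the sum of the distances in log-odds.

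Insert this lower bound in Eq.~\eqref{eq:loss}. For almost every $t$, and then for $t=T$ by continuity and Fatou's lemma,
\[
V(\mathbf m,t)-u(t)\ge\E\int_0^tds\int\ind_{\{X_{I_s}(s)<y<X_{(2)}(s)\}}\,g\big(y,\mathbf X(s),t-s\big)\,dy .
\]
Fix $\epsilon>0$ and a compact set $\mathcal K\subset(l,r)^N$. The function $g$ is bounded below when $\mathbf X(s)\in\mathcal K$, $s\le T-\epsilon$ and $X_{I_s}\le y\le X_{(2)}-\epsilon$. So $u(T)\to V(\mathbf m,T)$ forces
\[
\E\int_0^{T-\epsilon}\big(X_{(2)}-X_{I_s}-\epsilon\big)_+\ind_{\{\mathbf X(s)\in\mathcal K\}}\,ds\to0 .
\]
The coordinates in the first case, and their log-odds in the second, have bounded drift and volatility. Hence $\Prob(\mathbf X(s)\notin\mathcal K)$ can be made small uniformly over policies and $s\le T$. Since $\mathbf X(s)$ is bounded in $L^2$, it follows that $G\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
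For two-valued drifts $v_i=(m_i-l)(r-m_i)$. Part (a) is then Proposition~\ref{prop:general} applied to Eq.~\eqref{eq:filter}.

For (b), take the prior mean to be $0$, and let $\nu(t)$ count the options dropped by time $t$. The posterior mean of the option in hand is a martingale plus $\eta\nu(t)$, so the utility is the nondecreasing function $u_\eta(t)=\eta\,\E\nu(t)$. The times between drops are independent, with Laplace transform $\phi(0)/\phi(-\eta)$. Hence
\[
\lambda\int_0^\infty e^{-\lambda t}u_\eta(t)\,dt=\frac{\eta\,\phi(0)}{\phi(-\eta)-\phi(0)}\to\rho(0)\qquad(\eta\to0).
\]
By Eq.~\eqref{eq:rhobound} and monotone convergence in $N$, the same transform of $U_\infty$ is at most $\rho(0)$. As $u_\eta\le U_\infty$, we get $\int_0^T(U_\infty-u_\eta)\,dt\to0$. Moreover $U_\infty$ is continuous, because every policy satisfies $|u(t)-u(t')|\le(\sup v)|t-t'|^{1/2}$. Averaging as in Eq.~\eqref{eq:mono} gives $u_\eta(T)\to U_\infty(T)$.
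\end{proof}

\subsection{Proof of the speed limit}

We prove Theorem~\ref{thm:speed} for finite $N$. Cantelli's inequality gives $q\le\frac12$. Let $p^-$ be the prior conditioned on $\mu<y$, and let $\Prob^-$ be the law of the experiment when all drifts are drawn from $p^-$. Since $y\ge1$, the second moment of $p^-$ is at most $1$. For an option with evidence $x$ after time $t$, let $m^-$ be its posterior mean under $p^-$, and put
\[
R_\mu=\frac{e^{\mu x-\mu^2t/2}}{\int e^{\theta x-\theta^2t/2}\,p^-(d\theta)},\qquad
D=1+\int_{[y,\infty)}(R_\mu-1)\,p(d\mu),\qquad
A=1+\int_{[y,\infty)}\chi(R_\mu)\,p(d\mu).
\]
Here $\chi(R)=R-1$ for $R\le1$ and $\chi(R)=\log R$ for $R\ge1$. This function is increasing and concave, with a Lipschitz derivative, and $1-q\le A\le D$. On the observations, $d\Prob/d\Prob^-=\prod_iD_i$. Under $\Prob$, the posterior probability that $\mu_i<y$ is $(1-q)/D_i$.

We first show that
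\begin{equation}\label{eq:mminus}
\mu\ge y\ \text{ and }\ R_\mu>1\quad\Longrightarrow\quad0\le\mu-m^-\le\mu+1 .
\end{equation}
Jensen's inequality, applied to the denominator of $R_\mu$, shows that $R_\mu>1$ implies
\[
\Big(\mu-\int\theta\,dp^-\Big)x>\frac t2\Big(\mu^2-\int\theta^2\,dp^-\Big)\ge0,
\]
so $x>0$. The posterior mean is nondecreasing in $x$, as its derivative is the posterior variance. At $x=0$ the likelihood is nonincreasing in $|\theta|$, so the posterior mean of $|\theta|$ is at most $\int|\theta|\,dp^-\le1$. Thus $-1\le m^-\le y$, which proves \eqref{eq:mminus}.

While the option is attended, $dR_\mu=R_\mu(\mu-m^-)\,dB^-$, where $dB^-=dS-m^-ds$ defines a Brownian motion under $\Prob^-$. By It\^o's formula,
\[
d\chi(R_\mu)=\min(R_\mu,1)(\mu-m^-)\,dB^--\tfrac12(\mu-m^-)^2\ind_{\{R_\mu>1\}}\,ds .
\]
We integrate over $\mu\ge y$, which the stochastic Fubini theorem allows because $p$ has finite variance. By \eqref{eq:mminus} and $A\ge1-q$, the drift of $A$ is at least $-\kappa A$, where
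\[
\kappa=\frac{\E[(\mu+1)^2;\mu\ge y]}{2(1-q)} .
\]
Only one option moves at a time, so $e^{\kappa s}\prod_iA_i$ is a positive local submartingale under $\Prob^-$. On $[0,C]$ it is dominated by the martingale $e^{\kappa C}\prod_iD_i$, so it is a true submartingale. Since every ratio $A_i/D_i$ is at most one,
\[
\E\,\frac{A_J}{D_J}\ge\E\prod_i\frac{A_i}{D_i}=\E^-\prod_iA_i\ge e^{-\kappa C}.
\]
Finally, Jensen's inequality gives $A\le1+q\chi(D/q)=1+q\log(D/q)$. Using $1+\log D\le D$ and $D\ge\frac12$,
\[
\frac AD\le\frac{1-q}{D}+q+2q\log\frac1q .
\]
As $\E[(1-q)/D_J]=\Prob(\mu_J<y)$, Eq.~\eqref{eq:speed} follows. \qed

\subsection{Utility in the small capacity limit}\label{sec:small}

We prove the sequential statements of Theorem~\ref{thm:small}. Let $s\le C\le1$. Constants in this section depend only on the prior. Theorem~\ref{thm:speed}, with deadline $s$ and choice $J=I_s$, gives for $y\ge1$
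\[
\Prob(\mu_{I_s}\ge y)\le4\,\E[\mu^2;\mu\ge y]+Ky^{-7},
\]
where we used $q\le y^{-8}\E\mu^8$. The same holds for $-\mu$. Integrating against $y^5$,
\[
\E\langle\mu^6\rangle_{I_s}=\E\mu_{I_s}^6\le K .
\]
Both ${\rm Cov}_i(\mu^2,\mu)^2$ and $m_i^2v_i^2$ are at most $\langle\mu^6\rangle_i$. Eq.~\eqref{eq:filter}, It\^o's formula and localization therefore give
\[
\E\sum_i\big(\langle\mu^2\rangle_i-1\big)^2\le Ks,\qquad\E\sum_im_i^4\le Ks .
\]
Since $v_i-1=(\langle\mu^2\rangle_i-1)-m_i^2$, it follows that $\E(v_{I_s}-1)^2\le Ks$.

Let $X_i(s)=\int_0^s\ind_{\{I_u=i\}}\,dB$. This solves Eq.~\eqref{eq:X} with $v\equiv1$, and for every policy
\begin{equation}\label{eq:couple}
\E\max_i|m_i(s)-X_i(s)|\le\Big(\E\int_0^s(v_{I_u}-1)^2\,du\Big)^{1/2}\le KC .
\end{equation}
The agent observes $B$, so it can carry out any policy defined in terms of $\mathbf X$. Proposition~\ref{prop:general} thus gives $|U_N(C)-V(\mathbf 0,C)|\le KC$. By the reflection principle,
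\[
V(\mathbf0,C)=(N-1)\int_0^\infty\Prob\big(|B(C)|\ge Ny\big)\,dy=\Big(1-\frac1N\Big)\sqrt{\frac{2C}\pi},
\]
which proves Eq.~\eqref{eq:small}. By Eq.~\eqref{eq:couple}, the lags computed from the posterior means and from $\mathbf X$ differ by $O(C^2)$. The characterization of optimal policies follows by applying Proposition~\ref{prop:general} to $\mathbf X(Cs)/\sqrt C$ with deadline $1$.

For the dropping rule, the number of options dropped by the deadline is $\nu=\lfloor-\min_{s\le C}S(s)/\eta\rfloor$, and the option in hand has evidence $S(C)+\eta\nu$. Throughout $[0,C]$, both $|S-B|$ and $|x_i-X_i|$ are at most $\int_0^C|m_{I_s}|\,ds$, whose mean is $O(C)$. Together with Eq.~\eqref{eq:couple}, this shows that the utility is at least
\[
\E\Big[B(C)-\min_{s\le C}B(s)\Big]-\eta-KC=\sqrt{2C/\pi}-\eta-KC .
\]
Likewise $\E\nu\le(\sqrt{2C/\pi}+KC)/\eta$. For $\eta=\sqrt C/4$ and small $C$, the utility exceeds $0.547\sqrt C$ and $1+\E\nu<4.2$. \qed

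\subsection{Utility in the large capacity limit}\label{sec:large}

We prove Eq.~\eqref{eq:large}. Since $(\log\bF)'=-1/a$ and $a'\to0$, we have $a(z)=o(z)$, and $\bF$ decays faster than any power. Also $a(z+ua(z))/a(z)\to1$ and $\bF(z+ua(z))/\bF(z)\to e^{-u}$, locally uniformly in $u$. For fixed $\epsilon\in(0,1)$ and large arguments, $a(y)\le a(z)+\epsilon|y-z|$. So for $u\ge0$, as long as all arguments are large,
\begin{equation}\label{eq:potter}
\frac{\bF(z+ua(z))}{\bF(z)}\le(1+\epsilon u)^{-1/\epsilon},\qquad
\frac{\bF(z-ua(z))}{\bF(z)}\ge1+u .
\end{equation}
Dominated convergence then gives
\begin{equation}\label{eq:moments}
\E[(\mu+1)^2;\mu\ge z]\sim z^2\bF(z),\qquad
\E[(\mu+1)^2(\mu-z)_+]\sim z^2a(z)\bF(z).
\end{equation}
From now on $a=a(b)$. The capacity $C=2/(b^2\bF(b))$ grows faster than any power of $b$, while $\log C=O(b^{k+1})$ by Eq.~\eqref{eq:regular}.

\emph{Upper bound.} Fix $R>0$. For any policy,
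\[
\E\mu_J\le b-Ra+\int_{b-Ra}^\infty\Prob(\mu_J\ge y)\,dy ,
\]
and we bound the integrand by Eq.~\eqref{eq:speed}. The terms $q+2q\log(1/q)$ decay faster than any power of $y$, so they contribute $o(a)$. At $y=b+ua$ with $|u|\le R$, the exponential tends uniformly to $\exp(-e^{-u})$ by Eq.~\eqref{eq:moments}. For $y\ge b+Ra$ we use $1-e^{-x}\le x$. The second part of Eq.~\eqref{eq:moments} then bounds the contribution of this range by $(1+o(1))ae^{-R}$. Therefore
\[
\limsup_{C\to\infty}\frac{U_\infty(C)-b}a\le-R+\int_{-R}^R\big(1-e^{-e^{-u}}\big)\,du+e^{-R}.
\]
As $R\to\infty$ the right side tends to $\gamma$, the mean of the Gumbel law.

\emph{Lower bound.} Put $\eta=b^{-2}$ and $L=b^{3k+2}$. Sample an option until $x(t)\le bt/2-\eta$, when it is dropped, or until $t=L$, when it \emph{survives}. An option with drift $\mu<b/2$ reaches the line after a mean time $\eta/(b/2-\mu)$. One with $\mu>b/2$ never reaches it with probability $1-e^{-\eta(2\mu-b)}$. The mean duration of a test is therefore at most
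\[
\bar\tau:=\E\Big[\frac{\eta}{b/2-\mu};\,\mu<\frac b4\Big]+L\bF(b/4)=\big(1+o(1)\big)\frac{2\eta}b .
\]
Test $M=\lfloor(1-1/b)C/\bar\tau\rfloor$ options in turn, stopping early if the deadline arrives. Keep only the survivor with the largest $x(L)$, and choose it at the end. If there is no survivor, choose an unopened option.

Each test lasts at most $L$. By Chebyshev's inequality, the $M$ tests need more than time $C$ with probability at most $Lb^2/C=o(a/b)$. The largest estimation error $\xi=\max_{i\le M}|x_i(L)/L-\mu_i|$ satisfies $\E\xi\le\sqrt{2\log(2M)/L}=o(a)$.

Let $Y$ be the maximum of $0$ and the drifts of the options that would survive if all $M$ tests were completed. Every survivor has $x(L)>0$. So a chosen survivor always has drift at least $-\xi$, and at least $Y-2\xi$ if all tests finish. An unopened option has mean $0$. The utility is thus at least $\E\min(Y,b+Ra)-o(a)$.

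Uniformly for $3b/4\le y\le2b$,
\[
\Prob(Y<y)\le\exp\Big(-M\bF(y)\big(1-e^{-\eta(2y-b)}\big)\Big)
=\exp\Big(-\big(1+o(1)\big)\frac{2y-b}{b}\,\frac{\bF(y)}{\bF(b)}\Big).
\]
At $y=b+ua$ this bound tends to $\exp(-e^{-u})$. By Eq.~\eqref{eq:potter} it is at most $e^{-|u|/4}$ for $-b/(4a)\le u\le0$. Consequently $\int_0^{3b/4}\Prob(Y<y)\,dy\le be^{-b/(16a)}=o(a)$, and dominated convergence gives
\[
\liminf_{C\to\infty}\frac{\E\min(Y,b+Ra)-b}{a}\ge R-\int_{-\infty}^Re^{-e^{-u}}\,du .
\]
The right side tends to $\gamma$ as $R\to\infty$, which proves Eq.~\eqref{eq:large}. For the Gaussian prior $b^2\sim2\log C$ and $a\sim1/b$, which gives the first part of Eq.~\eqref{eq:gauss}. \qed

\subsection{Allocations made in advance}

Let $\Phi$ be the standard normal distribution function and $Q=1-\Phi$.

\emph{Proof of Eq.~\eqref{eq:advsmall}.} For a deterministic policy the $X_i(C)$ of Sec.~\ref{sec:small} are independent centered Gaussians with variances $t_i$. By Eq.~\eqref{eq:couple}, the utility is $\E\max_iX_i(C)+O(C)$. The expected maximum of five standard normals is $1.1629\ldots$, and $1.1629/\sqrt5>0.520$, which gives the lower bound.

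For the upper bound let $F(y)=\prod_{t_i>0}\Phi(y/\sqrt{t_i})$. Then $-\int_0^\infty y\log F\,dy=\beta C$, where $\beta=-\int_0^\infty y\log\Phi\,dy$. Apply the inequality $1-F\le1-h+h\log h-h\log F$ with $h=\min(1,y/c)$ and $c=2\sqrt{\beta C}$. This gives
\[
\E\max_iX_i(C)\le\int_0^\infty(1-F)\,dy\le\frac c4+\frac{\beta C}c=\sqrt{\beta C}.
\]
For $Q\le\frac12$ we have $-\log(1-Q)\le Q+(4\log2-2)Q^2$. Hence $\beta\le\frac14+(4\log2-2)\big(\frac18-\frac1{4\pi}\big)<0.534^2$. \qed

\emph{Proof of the second part of Eq.~\eqref{eq:gauss}.} Under the Gaussian prior, $m_i(C)$ is centered Gaussian with variance $t_i/(1+t_i)$. The function $Q(y)e^{y^2/2}$ is decreasing, and $ze^{-z}\le1/e$. So for $y>0$,
\[
\Prob(m_i>y)\le Q(y)e^{-y^2/(2t_i)}\le\frac{2t_iQ(y)}{ey^2},\qquad
\Prob\big(m_{(1)}>y\big)\le1-\exp\Big(-\frac{2CQ(y)}{ey^2\Phi(y)}\Big).
\]
Define $b'$ by $CQ(b')=e\log C$, so that $b'^2\sim2\log C$. At $y=b'+u/b'$ the last exponential tends to $\exp(-e^{-u})$. Integrating as in the upper bound of Sec.~\ref{sec:large} gives $U^{\rm adv}(C)\le b'+(\gamma+o(1))/b'$. Conversely, even allocation to $M=\lfloor C/\log C\rfloor$ options has utility
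\[
\frac{e_M}{\sqrt{1+M/C}}=e_M-\frac{1+o(1)}{b'}=e_{M/e}+o(1/b'),
\]
which matches this bound. \qed

\subsection{Expected utility for the uniform prior}

We prove Proposition~\ref{prop:uniform}, with drifts uniform on $[0,1]$.

\emph{Lower bound on the shortfall.} Let $\Delta_i=1-m_i$. The posterior of $1-\mu_i$ is log-concave and supported on the positive half-line, so its variance is at most the square of its mean \cite[Ch.~2]{bp}. That is, $v_i\le\Delta_i^2$. The function $f(\Delta)=\Delta^{-2}+16\Delta-12$ is nonnegative, vanishes at the initial value $\frac12$, and has $f''=6\Delta^{-4}$. By Eq.~\eqref{eq:filter}, $\sum_if(\Delta_i)$ has drift at most $3$. Localization and Fatou's lemma give $\E\Delta_J^{-2}\le3T+12$, and Jensen's inequality gives $\E\Delta_J\ge(3T+12)^{-1/2}$.

\emph{Upper bound on the shortfall.} A test of length $L\ge1$ drops an option as soon as $x(t)\le t-2(Lt)^{1/4}$ for some $t\in(0,L]$, and accepts it otherwise. Let
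\[
c_0=\Prob\big(W(u)>-u^{1/4}\text{ for all }u\in(0,1]\big)>0 .
\]
An option with $1-\mu\le L^{-1/2}$ is accepted with probability at least $c_0$, so each test accepts with probability at least $c_0L^{-1/2}$. An option still under test at time $t$ satisfies $1-\mu<(W(t)_++2(Lt)^{1/4})/t$. This has probability at most $3L^{1/4}t^{-3/4}$, so a test lasts at most $12\sqrt L$ on average. The same inequality at $t=L$ gives $\E[1-\mu;\text{accepted}]\le4/L$. If tests are repeated on new options, the first acceptance therefore comes after a mean time of at most $12L/c_0$, and the accepted option has mean shortfall at most $4/(c_0\sqrt L)$.

Run phases $j=1,2,\dots$ of duration $2^{-j}T$, using tests of length $L_j=c_04^{-j}T/24$, for as long as $L_j\ge1$. Choose the first option accepted. By Markov's inequality each phase fails with probability at most $\frac14$, independently of the others, so all phases fail with probability $O(1/T)$. The expected shortfall is at most
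\[
\sum_{j\ge1}4^{1-j}\frac{4}{c_0\sqrt{L_j}}+O(1/T)=O(T^{-1/2})
\]
for large $T$. For bounded $T$ the claim holds after enlarging $K$. \qed

\end{document}
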